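\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sat}{\mathrm{sat}}
\newcommand{\dphrag}{d_{\mathrm{Phrag}}}

\title{A Short Proof of the Proportionality Guarantee\\ of Phragm\'{e}n's Sequential Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approval-based elections of a committee of size $k$. Skowron proved that under Phragm\'{e}n's Sequential Rule, a group that contains at least an $\ell/k$ fraction of the voters and agrees on at least $(\ell-1)/2$ candidates has, on average, at least $(\ell-1)/2$ representatives. His proof and its later adaptations analyze a potential function. We give a short proof of the same theorem that needs none. The amount of virtual money held by a voter is a sawtooth function of time, and we count the teeth by computing the area under these functions in two ways. We also give a short proof of Skowron's complementary bound: no guarantee above $\ell/2$ holds for all committee sizes.
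\end{abstract}

\section{Introduction}

In an approval-based committee election each voter names the candidates she finds acceptable, and a rule picks $k$ winners. One of the oldest rules designed to do this proportionally is Phragm\'{e}n's Sequential Rule~\cite{BFJL,Janson}. It can be pictured as a market in which voters earn money at a constant rate, and buy a candidate as soon as her supporters can afford her. A group of like-minded voters may fare worse in this market than its size suggests.

\begin{example}\label{ex:intro}
There are 240 voters and 60 seats. A group of 20 voters, whose proportional share is 5 seats, agrees on many candidates that nobody else approves. For each member of the group there are also 60 candidates approved only by her and by the 220 voters outside the group. The rule fills all seats with candidates of the second kind (see Proposition~\ref{prop:upper}). On average, a member of the group gets just 3 representatives.
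\end{example}

The main theorem of Skowron~\cite{Sko21} limits this loss. A sufficiently cohesive group whose share is $\ell$ seats always gets at least $(\ell-1)/2$ representatives on average. Our contribution is a simpler proof of this theorem, with the same hypotheses and the same bound.

The idea is as follows. Plot the money held by a voter against time. The graph is a row of triangular teeth, and it drops to zero only when the voter gains a representative. While the group has a common candidate left to buy, it cannot hoard money, so the total area of its teeth is small. Wide teeth have large area, so there must be many teeth, and hence many representatives.

Section~\ref{sec:main} carries out this argument. It also contains a short proof of Skowron's upper bound of $\ell/2$. No proof in this paper relies on an external result.

\section{The Model}

An election consists of a set $N$ of $n$ voters, a finite set $C$ of candidates, an approval set $A(i)\subseteq C$ for each voter $i$, and a committee size $k\le |C|$. The voters in $N(c)=\{i\in N: c\in A(i)\}$ are the \emph{supporters} of $c$. As in~\cite{Sko21}, every candidate has at least one supporter. The \emph{representatives} of voter $i$ in a committee $W$ are the members of $A(i)\cap W$.

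\subsection{Phragm\'{e}n's Sequential Rule}\label{sec:rule}

We use the description of the rule in terms of money, as in~\cite{Sko21}. Appendix~\ref{app:loads} shows that it agrees with the description in terms of loads.

Fix a price $\rho>0$. Each voter has an account that is empty at time $0$ and grows continuously by one credit per unit of time. As soon as the supporters of an unelected candidate jointly hold $\rho$ credits, she is elected and their accounts are emptied. Candidates are bought one at a time, ties are broken arbitrarily, and the rule stops after $k$ purchases.

Changing $\rho$ only rescales time, so we may choose the price freely. Two facts follow directly from the definition.
\begin{itemize}
\item[(F1)] While the rule runs, the supporters of an unelected candidate never hold more than $\rho$ credits. Indeed, balances grow continuously, and purchases only lower them.
\item[(F2)] The rule runs at least until time $k\rho/n$, because the voters need that long to earn the price of $k$ candidates.
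\end{itemize}

\subsection{Proportionality Degree}

A group $V\subseteq N$ is \emph{$\ell$-large} if $|V|\ge \ell n/k$. Its \emph{satisfaction} with a committee $W$ is
\[
\sat_V(W)=\frac{1}{|V|}\sum_{i\in V}|A(i)\cap W| .
\]

\begin{definition}[Skowron~\cite{Sko21}]
Let $1\le\ell\le k$. A number $g$ is a \emph{guarantee} of a rule for $(\ell,k)$ if, in every election with committee size $k$, every winning committee $W$ and every $\ell$-large group $V$ satisfy
\[
\Big|\bigcap_{i\in V}A(i)\Big|\ge g \quad\Longrightarrow\quad \sat_V(W)\ge g .
\]
Let $d(\ell,k)$ be the supremum of these guarantees. The \emph{proportionality degree} of the rule is $d(\ell)=\inf_{k\ge \ell} d(\ell,k)$.
\end{definition}

Average satisfaction was proposed as a measure of proportionality by S\'{a}nchez-Fern\'{a}ndez et al.~\cite{PJR}, and Aziz et al.~\cite{AEHLSS} showed that Proportional Approval Voting guarantees $\ell-1$. For Phragm\'{e}n's Sequential Rule, Skowron~\cite[Theorem~2 and Corollary~1]{Sko21} proved that $(\ell-1)/2\le\dphrag(\ell)\le\ell/2$. We now compare our argument with the closest earlier ones.

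\begin{description}
\item[The potential function.] Skowron's proof of the lower bound tracks the sum of the squared deviations of the group's balances from their mean. It computes the change in this potential when a single voter pays, treats payments above and below a threshold separately, and deduces a bound on the average payment. Similar potential arguments are used by Israel and Brill~\cite{IB} for dynamic rankings, by Filos-Ratsikas, Gogulapati and Kalantzis~\cite{FGK} for participatory budgeting, and by Skowron~\cite{Sko26} for additive utilities. We are not aware of an earlier proof by another method. We keep the starting point of Skowron's proof, namely facts (F1) and (F2), and replace the analysis of the potential by the area of a triangle.

\item[Sawtooth areas.] Bounding the number of resets of a clock through the area under its graph is an old idea. It underlies the inspection paradox of renewal theory, and it is a standard source of lower bounds on the age of information; see Kadota et al.~\cite[Theorem~6]{Kadota}. What we add is its application to Phragm\'{e}n's rule, together with one device, an extra unit of time without purchases, which yields the constant in $(\ell-1)/2$.
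\end{description}

\section{Proportionality Degree of Phragm\'{e}n's Sequential Rule}\label{sec:main}

We begin with the main theorem. It holds for every way of breaking ties, and $\ell$ need not be an integer.

\begin{theorem}[Skowron~\cite{Sko21}]\label{thm:main}
Let $\ell\ge1$, and let $W$ be a committee returned by Phragm\'{e}n's Sequential Rule. Every $\ell$-large group $V$ with $|\bigcap_{i\in V}A(i)|\ge\frac{\ell-1}{2}$ has $\sat_V(W)\ge\frac{\ell-1}{2}$. In particular, $\dphrag(\ell)\ge\frac{\ell-1}{2}$.
\end{theorem}

\begin{proof}
If $W$ contains $\bigcap_{i\in V}A(i)$, we are done. So assume that some candidate approved by all of $V$ is never elected. Let $s=|V|$, and set the price to $s$. By (F1), the group holds at most $s$ credits while the rule runs. By (F2), the rule runs at least until time $ks/n\ge\ell$.

Follow the rule until time $\ell$. Then forbid all purchases, and let the voters keep earning until time $\ell+1$. Let $P(t)$ be the total balance of $V$ at time $t$ in this process. The group earns $s$ credits per unit of time, so $P(t)$ is at most $st$ on $[0,1]$, at most $s$ on $[1,\ell]$, and at most $s+s(t-\ell)$ on $[\ell,\ell+1]$. Hence
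\[
\int_0^{\ell+1}P(t)\,dt\;\le\;\frac{s}{2}+s(\ell-1)+\frac{3s}{2}\;=\;s(\ell+1).
\]

Now compute the same area voter by voter. For each $i\in V$, cut $[0,\ell+1]$ at the moments when her account is emptied. This gives at most $|A(i)\cap W|+1$ intervals. On each of them her balance rises from zero with slope one, so an interval of length $x$ contributes a triangle of area $x^2/2$. Let $x_1,\dots,x_M$ be the lengths of all the intervals of all the voters in $V$. Then
\[
M\le s\big(\sat_V(W)+1\big),\qquad
\sum_{j=1}^M x_j=s(\ell+1),\qquad
\sum_{j=1}^M \frac{x_j^2}{2}\le s(\ell+1).
\]
Since $(1-x/2)^2\ge0$, every real $x$ satisfies $1\ge x-x^2/4$. Summing over the intervals,
\[
s\big(\sat_V(W)+1\big)\;\ge\;M\;\ge\;\sum_{j=1}^M\Big(x_j-\frac{x_j^2}{4}\Big)\;\ge\;\frac{s(\ell+1)}{2}.
\]
Thus $\sat_V(W)\ge\frac{\ell-1}{2}$.
\end{proof}

The inequality $1\ge x-x^2/4$ is tight at $x=2$. This suggests that the worst case for a group is one in which its members take turns, each paying once every two units of time. The next proposition realizes this pattern in the limit. Its construction is a simplified version of the rotating instance in~\cite[Proposition~1]{Sko21}. For a fixed $k$ our bound is slightly weaker than the one given there, but the limit is the same. Example~\ref{ex:intro} is the case $\ell=5$, $h=10$.

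\begin{proposition}\label{prop:upper}
For all positive integers $\ell$ and $h$, and for $k=\ell(h+2)$, we have $\dphrag(\ell,k)\le\frac{\ell}{2}+\frac{\ell}{h}$.
\end{proposition}

\begin{proof}
Split the voters into a group $V$ of size $s=2h$ and a group $U$ of size $u=2h(h+1)$. Then $n=2h(h+2)$ and $s=\ell n/k$, so $V$ is $\ell$-large. Each $i\in V$ has $k$ \emph{personal} candidates, whose supporters are exactly $U\cup\{i\}$. There are also arbitrarily many \emph{common} candidates, whose supporters are exactly $V$. Set the price to $u$.

We show by induction that only personal candidates are bought, and that after each purchase the $j$-th smallest balance in $V$ is at most $j-1$, for $j=1,\dots,s$. These bounds hold at time $0$. Suppose that they hold after some number of purchases smaller than $k$. Every voter in $V$ still has an unelected personal candidate, and $U$ alone earns the price in one unit of time. So the next purchase comes within one unit of time. Up to that moment the $j$-th smallest balance in $V$ is at most $j$, and $V$ holds at most
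\[
1+2+\dots+s=h(2h+1)<u
\]
credits. The candidate bought is therefore a personal candidate of some $i\in V$. No voter in $V$ is richer than $i$ at that moment, since otherwise a personal candidate of the richer voter would violate (F1). Emptying the largest account in $V$ makes it the smallest and moves each of the others up by one position. This restores the bounds.

Each of the $k$ winners is thus approved by exactly one member of $V$, and $\sat_V(W)=k/s=\frac{\ell}{2}+\frac{\ell}{h}$. As the number of common candidates is arbitrary, no larger number is a guarantee.
\end{proof}

Letting $h\to\infty$, we recover both of Skowron's bounds.

\begin{corollary}
For every positive integer $\ell$ we have $\frac{\ell-1}{2}\le\dphrag(\ell)\le\frac{\ell}{2}$.
\end{corollary}

\section{Conclusion}

The guarantee of Phragm\'{e}n's Sequential Rule comes down to a comparison between the total width and the total area of a collection of triangles. This also explains the factor of one half: the rule caps the average balance of a cohesive group, and the average height of a tooth is half of its peak.

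We leave two questions open. First, what is the exact value of $\dphrag(\ell)$ in the interval $[\frac{\ell-1}{2},\frac{\ell}{2}]$? Second, does the area argument extend to rules in which a paying voter may keep part of her money, such as those of~\cite{Sko26} for additive utilities?

\appendix
\section{Equivalence of the Money and Load Definitions}\label{app:loads}

The equivalence is known~\cite{BFJL,Sko21}; we include the argument for completeness. In the load definition each voter $i$ carries a load $y_i$, initially zero. In each of $k$ steps the rule elects a new candidate $c$ and splits one unit of additional load among the voters in $N(c)$. The candidate and the split are chosen to minimize the resulting maximum load over all voters.

Take $\rho=1$ in the money process. Suppose that the two processes have elected the same $j<k$ candidates, that the last purchase took place at time $t_j=\max_i y_i$, and that it left each voter $i$ with the balance $t_j-y_i$. This is true for $j=0$, with $t_0=0$.

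The next maximum load is at least $t_j$. For $t\ge t_j$, the load of an unelected candidate $c$ can be split so that no voter's load exceeds $t$ if and only if
\[
\sum_{i\in N(c)}(t-y_i)\ge1 .
\]
This is also the condition for the supporters of $c$ to afford her at time $t$, if nothing is bought in between. Hence the optimal maximum load is the time $t_{j+1}$ of the next purchase, and both processes choose from the same set of candidates. By (F1), the inequality is an equality for the chosen candidate at $t=t_{j+1}$. The only optimal split therefore raises the load of each of her supporters to exactly $t_{j+1}$, which matches their new balance of zero. Every other voter $i$ keeps her load and now holds $t_{j+1}-y_i$. This completes the induction.

\end{document}
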